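# The Price of Hard Constraints in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming relaxations for structured prediction are tightened by requiring the marginals of ever larger clusters of variables to agree. If a penalty replaces these constraints, a few parallel Frank-Wolfe steps solve the problem, whatever the cluster size. We determine the cost of keeping the constraints hard. Consider clusters of $k$ variables and tables of total size $N$. We show that approximating the relaxation to a small constant accuracy is as hard as evaluating arbitrary circuits of depth $\log^{\Omega(k)}N$. We also give an algorithm that finds exactly consistent, $\epsilon$-optimal marginals in $(k\log N)^{O(k)}\epsilon^{-6}$ parallel passes. The hierarchy of relaxations therefore tracks the NC hierarchy, both for inference and for training. The same results characterize one-round proof systems with $k(n)$ no-signaling provers, for every $k$ from two to polynomial. These systems decide exactly the languages of alternating machines with polynomial space and time $n^{O(k)}$.

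## 1 Introduction

A structured predictor labels many interdependent variables at once by maximizing a sum of local scores. This maximization is NP-hard, so prediction and training often rely on a linear programming (LP) relaxation. The relaxation keeps a marginal distribution for each cluster of variables and requires overlapping clusters to agree. Larger clusters give tighter relaxations (Sherali and Adams, 1990; Sontag et al., 2008).

Meshi et al. (2015) identified the agreement constraints as a computational bottleneck, and trained structured SVMs faster by replacing them with a quadratic penalty. Their evidence that hard constraints are expensive was a comparison between particular algorithms. This leaves open whether the expense is intrinsic, and how it grows as the relaxation is tightened.

We answer both questions in terms of parallel time, the natural measure for methods that sweep repeatedly over a model. With soft constraints, the number of sweeps does not depend on the cluster size $k$. With hard constraints, every three additional variables per cluster let the relaxation simulate circuits that are deeper by a logarithmic factor. A new algorithm matches this growth up to the constant in the exponent. Consequently, a single polylogarithmic depth suffices for all levels of hard constraints if and only if the NC hierarchy collapses.

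Both bounds come from one observation. Exactly consistent marginals can be queried *adaptively*, with each variable chosen after the labels of the earlier ones are seen. Marginals that agree only approximately in norm cannot. The lower bound uses adaptivity to search a long computation for an error. The algorithm uses it to define the right penalty.

Cluster relaxations include the optimization problem faced by no-signaling provers. Our bounds therefore also determine the power of one-round no-signaling proofs as a function of the number of provers, a question raised by Ito (2010) and by Holden and Kalai (2020).

## 2 Related Work

Soft agreement constraints were used for inference by Belanger et al. (2014) and for learning by Meshi et al. (2015). For the first-order relaxation, nearly consistent marginals can be repaired by transportation rounding (Altschuler et al., 2017; Lee et al., 2020). For higher levels, the usual repair mixes in the uniform distribution and loses factors polynomial in the number of labels (Raghavendra and Steurer, 2009). Průša and Werner (2015) showed that solving the first-order relaxation *exactly* is as hard as general linear programming. Our hardness result concerns constant accuracy, which is the regime relevant to learning.

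The closest results come from complexity theory. Two no-signaling provers characterize PSPACE (Ito et al., 2009; Ito, 2010). Polynomially many characterize EXP (Kalai et al., 2014), which gives hardness of approximation for the corresponding LPs (Kalai et al., 2016). In between, Holden and Kalai (2020) proved a PSPACE upper bound for $O(\sqrt{\log n})$ provers with negligible error. They used the sub-no-signaling relaxation of Lancien and Winter (2016), and their conversion back to no-signaling strategies is the closest precedent for our Theorem 5.1. Their result does not cover general gaps, because parallel repetition can fail for three provers (Holmgren and Yang, 2019).

Our proofs borrow several tools. The reduction uses the sum-check protocol for circuits (Lund et al., 1992; Goldwasser et al., 2008) and a search for a faulty step, as in refereed games (Feige and Kilian, 1997). It also uses computation on shared bits with nonlocal boxes (van Dam, 2005; Barrett and Pironio, 2005) and pairwise checking of the parties' views (Ishai et al., 2007). The algorithm couples dilated entropies (Hoda et al., 2010) across two players, in the spirit of Sherman (2017). Its inner routine adapts parallel packing solvers (Young, 2001; Mahoney et al., 2016).

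## 3 Problem Formulation

Each output variable $y_i$ takes values in a finite set $Y_i$. Let $\mathcal C$ be a family of clusters, each containing exactly $k\ge2$ variables. Smaller clusters can be padded with fresh single-label variables. A *face* is a subset of a cluster. The total table size is $N=\sum_{c\in\mathcal C}|Y_c|$, and we assume $N\ge3$.

Let $\mathcal S$ be the set of families $\mu=(\mu_c)$ with one distribution per cluster. Let $\mathcal M\subseteq\mathcal S$ consist of the families in which every two clusters have the same marginal on their intersection. The level-$k$ relaxation is

$$f^*=\max_{\mu\in\mathcal M}\ \langle\theta,\mu\rangle .\tag{1}$$

By shifting and scaling, we take $\theta\ge0$ and $\sum_c\max\theta_c\le1$. For $k=2$, $\mathcal M$ is the local marginal polytope of a pairwise model. The associated structured SVM objective is

$$\min_w\ \frac\lambda2\|w\|^2+\frac1M\sum_{m=1}^M\ \max_{\mu\in\mathcal M^{(m)}}\langle\theta^{(m)}(w),\mu\rangle ,\tag{2}$$

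where $\theta_c^{(m)}(y_c;w)=w^\top\big(\phi^{(m)}_c(y_c)-\phi^{(m)}_c(y_c^{(m)})\big)+\Delta_c(y_c,y_c^{(m)})$.

A *$k$-player game* is a special case of Eq. (1). There is one variable for each pair of a player and a question, and its labels are that player's answers. The clusters are all ways of choosing one question per player. A point of $\mathcal M$ is then a *no-signaling strategy* $\mu(y\mid x)$, meaning that the answers of any set of players have a law that depends only on their own questions.

We write $\mathrm{NC}^j$ for the problems solved by logspace-uniform circuits of bounded fan-in, polynomial size and depth $O(\log^j)$ in the input length. The union of these classes is NC. The hierarchy *collapses* if $\mathrm{NC}=\mathrm{NC}^j$ for some $j$.

## 4 Soft and Hard Constraints

Fix a distribution $\pi$ over pairs of clusters. The level-$k$ analogue of the soft objective of Meshi et al. (2015) is

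$$\max_{\mu\in\mathcal S}\ \langle\theta,\mu\rangle-\frac1{2\rho}\,\mathbb E_{(c,c')\sim\pi}\big\|\mu_c|_{c\cap c'}-\mu_{c'}|_{c\cap c'}\big\|_2^2 .\tag{3}$$

Its curvature constant is at most $8/\rho$, so Frank-Wolfe has error at most $16/(\rho(t+2))$ after $t$ steps (Jaggi, 2013, Theorem 1). A step treats all clusters in parallel. For fixed $\rho$ and fixed accuracy, Eq. (3) is therefore in $\mathrm{NC}^2$ at every level $k$.

The soft problem can nevertheless be far from the hard one. This happens already for triplets, and even if disagreement is measured in the stronger $\ell_1$ norm.

**Proposition 4.1.** *For infinitely many $m$ there is an instance with $k=3$ and $m(m+1)$ labels per variable for which $f^*\le2/3$, although some $\mu\in\mathcal S$ has score at least $1-1/m$ and all its disagreements have $\ell_1$ norm at most $4/m$.*

In the construction (Appendix A), the location of the inconsistency is determined by the labels. A fixed cluster rarely sees it, but an observer who first reads one label can always find it.

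### 4.1 Analysis

Repeated adaptive steps make hard constraints expensive for every algorithm.

**Theorem 4.2.** *Let $j\ge1$ and $k=3j+10$. Distinguishing $f^*=1$ from $f^*\le1-1/k^2$ is $\mathrm{NC}^j$-hard under logspace reductions. This holds even when the scores are sums of pairwise terms.*

Appendix B contains the proof. We encode a circuit as a long chain of claims. If the asserted output is wrong, then somewhere a wrong claim is followed by a right one. One label can hold about $\log N/\log\log N$ claims, so each adaptive query narrows down this location by the same factor.

The difficulty is that the scores in Eq. (1) are fixed in advance, so they cannot follow the search. We therefore split each query into three random shares, and replace the final test by tests on pairs of players. No pair can tell that a search is taking place. Exact agreement then forces each pair to behave as it does on uniformly random questions.

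## 5 Algorithm

We now design a penalty that accounts for adaptive queries. Let $\nu\ge0$ be a table with one entry for each cluster assignment. On clusters, put $\overline\nu=\underline\nu=\nu$. On a smaller face $S$, define the *envelopes*

$$\overline\nu(y_S)=\max_i\sum_{y_i}\overline\nu(y_S,y_i),\qquad \underline\nu(y_S)=\min_i\sum_{y_i}\underline\nu(y_S,y_i),$$

where $i\notin S$ ranges over the variables for which $S\cup\{i\}$ is a face. Write $U(\nu)=\overline\nu(\emptyset)$ and $L(\nu)=\underline\nu(\emptyset)$. Both equal one on $\mathcal M$.

**Theorem 5.1.** *Let $K=2^kk!$. If $\nu\ge0$ and $U(\nu)\le1$, then an explicit formula gives $\mu\in\mathcal M$ with*

$$\mu\ \ge\ \frac{\nu}{1+K(1-L(\nu))},\qquad\text{and hence}\qquad\langle\theta,\mu\rangle\ge\langle\theta,\nu\rangle-K(1-L(\nu)).$$

Thus $K(1-L)$ is an exact penalty, and its strength does not depend on the number of labels. We prove this in Appendix C.

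To optimize the penalized objective, consider a game tree with $2k$ moves. A *tester* names a variable and a *responder* labels it, and this is repeated $k$ times. The named variables must be distinct and must form a face. Each of the $k!N$ leaves $\ell$ determines a table entry $e(\ell)$.

We describe a randomized tester by its *plan* $q$. Here $q(v)$ is the product of the probabilities of the tester's moves on the path to node $v$. Responder plans $u$ are defined in the same way. The plans of each player form a polytope. With inner products taken over leaves,

$$\langle q,u\rangle=1,\qquad L(\nu)=\min_q\sum_\ell q(\ell)\,\nu(e(\ell)).\tag{4}$$

Each $\mu\in\mathcal M$ gives a responder plan with $u^\mu(\ell)=\mu(e(\ell))$.

Let $\bar N=(k!+1)N$ and $\Lambda=\log\bar N+2$. Let $H_j(q,u)$ be the conditional entropy of move $j$ given the earlier moves, when $q$ plays against $u$. Our regularizer is

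$$\Omega(q,u)=-\sum_{j=1}^{2k}\alpha_jH_j(q,u),\qquad\alpha_j=4(16\Lambda^2)^{2k-j}.$$

It takes values in $[-A,0]$, where $A=\Lambda\sum_j\alpha_j=(k\log N)^{O(k)}$. The decreasing weights make it jointly convex.

Finally, we need a packing routine, described in Appendix D.3. Given positive plans $q,u$ and an accuracy $\eta$, it returns $\nu,z,g\ge0$ such that

$$U(\nu)\le1,\qquad z(\ell)\le\min\{u(\ell),\nu(e(\ell))\},\qquad g(\ell)\le q(\ell),\tag{5}$$

$$\frac{\langle\theta,\mu\rangle}K+1\ \le\ \frac{\langle\theta,\nu\rangle}K+\langle z,q\rangle+\langle g,u^\mu-u\rangle+\eta\qquad\text{for all }\mu\in\mathcal M.\tag{6}$$

> **Algorithm 1** Level-$k$ inference with the envelope penalty
>
> 1. Set $\eta=\epsilon/(2K)$, $\beta=\eta/18$, $T=\lceil36A/\eta^2\rceil$ and $F_1=\Omega$. Start from the plans that move uniformly.
> 2. For $t=1,\dots,T$:
>    - Starting from the previous plans, minimize $F_t$ alternately over $q$ and $u$, to get $\beta^2$-optimal plans $(q_t,u_t)$.
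>    - Call the packing routine on $(q_t,u_t)$ to get $\nu_t,z_t,g_t$.
>    - Set $F_{t+1}(q,u)=F_t(q,u)+\beta\langle z_t,q\rangle-\beta\langle g_t,u\rangle$.
> 3. Apply Theorem 5.1 to $\frac1T\sum_t\nu_t$ and return the result.

### 5.1 Convergence Rate

A *pass* is one traversal of the game tree. It takes $O(k\bar N)$ arithmetic operations, arranged in depth $O(k\log\bar N)$.

**Theorem 5.2.** *For $0<\epsilon\le1$, Algorithm 1 returns $\mu\in\mathcal M$ with $\langle\theta,\mu\rangle\ge f^*-\epsilon$ after $(k\log N)^{O(k)}\epsilon^{-6}$ passes. It can be implemented by uniform Boolean circuits of depth $B=(k\log N)^{O(k)}\epsilon^{-O(1)}$ and size $\mathrm{poly}(N,B)$.*

The analysis appears in Appendix D. For fixed $k$ and $\epsilon$, the total work is nearly linear in $N$. The exponent of $1/\epsilon$ does not depend on $k$. This matters when $k$ grows, because the internal accuracy $\eta$ is only $\epsilon k^{-O(k)}$. Together with Theorem 4.2, we obtain the following.

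**Corollary 5.3.** *The NC hierarchy collapses if and only if there is one $j$ such that, for all fixed $k$ and $\epsilon$, approximating $f^*$ within $\epsilon$ is in $\mathrm{NC}^j$.*

## 6 Consequences

**Training.** One might hope that finding good weights is easier than solving the inner LPs. In the worst case it is not.

**Corollary 6.1.** *Consider finding an $\epsilon$-optimal $w$ for Eq. (2). Suppose that $k,\lambda,\epsilon$ are fixed, and that $\sum_c\max\|\phi_c\|$ and $\sum_c\max\Delta_c$ are bounded by constants. This problem is in $\mathrm{NC}^{O(k)}$. For $k=3j+10$, $\lambda=1$ and $\epsilon=1/(10k^4)$ it is $\mathrm{NC}^j$-hard, even with one example and one weight.*

**No-signaling proofs.** We use the definition of Ito (2010). On an input of length $n$, a polynomial-time verifier plays a one-round game with $k(n)$ provers. The no-signaling value must be at least $c(n)$ on inputs in the language, and at most $s(n)$ on other inputs. The thresholds are efficiently computable and satisfy $c-s\ge1/\mathrm{poly}(n)$. Call the resulting class $\mathrm{MIP}^{\rm ns}(k)$.

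**Theorem 6.2.** *Let $2\le k(n)\le\mathrm{poly}(n)$ be computable in time $\mathrm{poly}(n)$.*

*(a) $\mathrm{MIP}^{\rm ns}(k)$ is exactly the class of languages decided by alternating Turing machines that use polynomial space and time $n^{O(k(n))}$.*

*(b) If the thresholds also satisfy $c\ge4(2^kk!+1)s$, then the language is in PSPACE.*

Alternating polynomial time is PSPACE and alternating polynomial space is EXP (Chandra et al., 1981). Part (a) thus gives the whole interpolation between the two known endpoints. In particular, any unbounded number of provers captures superpolynomial alternating time within polynomial space. Part (b) covers negligible-error systems with $O(\log n/\log\log n)$ provers, improving the $O(\sqrt{\log n})$ of Holden and Kalai (2020). Both results of this section are proved in Appendix E.

## 7 Conclusion and Future Work

Hard agreement constraints carry an intrinsic cost. Level $k$ of the LP hierarchy corresponds to level $\Theta(k)$ of NC, while its soft version stays in $\mathrm{NC}^2$. The difference comes from the adaptive queries that exact agreement permits.

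Several questions remain. Our hard instances have polynomially many labels and a gap of $1/k^2$, and we do not know whether the gap can be made independent of $k$. The honest provers in Theorem 6.2 use no-signaling correlations, as the definition allows, and it is open whether classical honest provers achieve the same bound. Finally, Algorithm 1 is not practical as it stands. The envelope penalty is cheap to evaluate, however, and may be useful with simpler optimizers.

# Supplementary Material

## A Proof of Proposition 4.1

Let $m=2^a-1\ge3$, and index the nonzero linear functionals on $\mathbb F_2^a$ as $\chi_j$ with $j\in\mathbb Z_m$. The variables are three copies of $\mathbb Z_m$, and the clusters are all triples $(i_1,i_2,i_3)$. A label is a pair $(s,v)\in\mathbb Z_m\times\mathbb F_2^a$, and we call $s$ its seed.

Given an edge and a seed $s$, complete the edge to the unique triple with sum $s$, and give it the color $j=i_1-i_2$. An edge is *satisfied* if its two labels have the same seed and $\chi_j(v+v')=1$ for the resulting color. The score of a cluster is the fraction of its edges that are satisfied, divided by $m^3$.

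*Hard constraints.* Consider a triple with sum $s$. Under seed $s$ its three edges have the same color, so at most two of them are satisfied with that seed. The number of edges satisfied with seed $s$ is therefore at most $2/3$ of the number of vertices carrying seed $s$. Take expectations under $\mu\in\mathcal M$ and sum over triples. Each pair of an edge and a seed occurs once, and each pair of a vertex and a seed occurs $m$ times. This gives $3m^2\langle\theta,\mu\rangle\le\frac23\cdot3m^2$.

*Soft constraints.* In each triple, draw a common uniform seed $s$ and let $d=s-i_1-i_2-i_3$. If $d\ne0$, the colors are $j$, $j+d$ and $j-d$, which are distinct because $m$ is odd. Draw $(v_1,v_2,v_3)$ uniformly subject to the three equations. Two distinct nonzero functionals are linearly independent, so each edge marginal is uniform over the satisfying pairs for that seed. If $d=0$, choose the vectors arbitrarily.

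The second case has probability $1/m$. Hence the score is at least $1-1/m$. Moreover, every edge or vertex marginal is within $2/m$, in $\ell_1$ norm, of a law that does not depend on the triple. ∎

## B Proof of Theorem 4.2

We give the construction with general parameters, since Appendix E uses it again.

### B.1 A Chain of Claims

Let $\mathbb F$ be the field with $2^s$ elements, and let $H\subseteq\mathbb F$. Consider a circuit with hard-wired inputs whose gates are named by the elements of $H^m$. Each gate applies a Boolean function to two predecessors. Constant gates, including unused names, ignore their predecessors. Let $D$ bound the number of gates on a path to the output gate $o$.

We assume a polynomial $G(g,e,e',\alpha,\alpha')$ with the following properties:

- It has degree at most $h$ in each coordinate of $g,e,e'\in\mathbb F^m$, and degree at most one in each of $\alpha,\alpha'$.
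- For $g,e,e'\in H^m$ and bits $\alpha,\alpha'$, it equals the output of gate $g$ on $(\alpha,\alpha')$ if $(e,e')$ are the predecessors of $g$, and it equals zero otherwise.

Define $X_0=0$ and

$$X_{\tau+1}(g)=\sum_{e,e'\in H^m}G\big(g,e,e',X_\tau(e),X_\tau(e')\big).$$

On $H^m$ this updates all gates simultaneously, so $X_D(o)$ is the value of the circuit. Each $X_\tau$ has degree at most $h$ in each coordinate.

Choose a power of two $b$ and an integer $r\ge1$ with $T=b^r\ge D(2m+1)$. Choose $s=O(\log(hT))$ with $2^s\ge4hT$. We take $s$ of the form $2\cdot3^a$, for which $\xi^s+\xi^{s/2}+1$ is irreducible, so that the field is explicit.

Fix $R=(R^0,R^1)\in\mathbb F^{2m}\times\mathbb F^{2m}$. Put $p_D=(o,o)$, and $p_\tau=R^{\tau\bmod2}$ for $\tau<D$. We define a sequence of steps. Step $t$ has a *message* $\psi_t$, which is a pair of univariate polynomials of degree at most $2h$. It also has a *challenge* coordinate $j(t)$ of $R$, and a map $\Gamma_t$ from messages to $\mathbb F^2$.

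There are $2m+1$ steps for each $\tau=D-1,\dots,0$. Write $p_{\tau+1}=(g,g')$. Let $E(e,e')\in\mathbb F^2$ be the pair formed by the summands of $X_{\tau+1}(g)$ and $X_{\tau+1}(g')$.

- For $i=1,\dots,2m$, the message is $\psi(\xi)=\sum_{a\in H^{2m-i}}E(p_{\tau,1},\dots,p_{\tau,i-1},\xi,a)$. The challenge is the coordinate $p_{\tau,i}$, and $\Gamma(\psi)=\sum_{\xi\in H}\psi(\xi)$.
- In the last step, the message is the constant $(X_\tau(e),X_\tau(e'))$, where $(e,e')=p_\tau$. The challenge is the first coordinate of the other half of $R$, and $\Gamma(\psi)=\big(G(g,p_\tau,\psi(0)),\,G(g',p_\tau,\psi(0))\big)$.

Append steps with zero message, $\Gamma=0$ and $j(t)=1$ until there are $T$ steps, numbered from $0$. Define the *true claims* by $v_0=(X_D(o),X_D(o))$ and $v_{t+1}=\psi_t(R_{j(t)})$. By construction,

$$\Gamma_t(\psi_t)=v_t,\qquad v_T=0,\qquad\psi_t\text{ does not depend on }R_{j(t)}.\tag{7}$$

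The pair $(p_{\tau+1},p_\tau)$ takes only three forms. All the maps $\Gamma_t$ are therefore specified by a list $\kappa(R)$ of at most 24 field elements, obtained from evaluations of $G$.

### B.2 A Predicate for Virtual Players

Player $0$ receives $R$. Each virtual player $1,\dots,r+1$ receives a question in $\mathbb F^{4m}\times\{0,\dots,T-1\}$. Players $1,\dots,r$ answer with $b+1$ claims in $\mathbb F^2$, numbered $0,\dots,b$. Player $r+1$ answers with a message $\psi$.

For $t<T$, let $\ell_1,\dots,\ell_r$ be its base-$b$ digits and put $t_i=\sum_{i'<i}\ell_{i'}b^{r-i'}$. Let $R^{-t}$ be $R$ with coordinate $j(t)$ set to zero. The *well-formed* questions for $(R,t)$ give $(R,t_i)$ to each player $1\le i\le r$, and give $(R^{-t},t)$ to player $r+1$.

The predicate $\Pi$ is true if the questions are not well-formed. On well-formed questions it requires that:

1. the first and last claims of player 1 are $(1,1)$ and $0$;
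2. for $i<r$, the first and last claims of player $i+1$ equal claims $\ell_i$ and $\ell_i+1$ of player $i$;
3. $\Gamma_t(\psi)$ and $\psi(R_{j(t)})$ equal claims $\ell_r$ and $\ell_r+1$ of player $r$.

On any question $(R',t')$, the *honest* player $i\le r$ reports $v_{t'+\ell b^{r-i}}$ for $\ell=0,\dots,b$. These are computed from $R'$, with $v_t=0$ for $t>T$. The honest player $r+1$ reports $\psi_{t'}$, also computed from $R'$. By Eq. (7), if the circuit has value 1 then the honest answers satisfy $\Pi$ on *all* questions.

### B.3 The Game

Replace each virtual player by a *block* of three real players, and let player 0 form a block alone. This gives $k=3r+4$ players. The virtual question of a block is the XOR of its three real questions. Each of its real answers contains a *payload*, and the virtual answer is the XOR of the three payloads.

Compute $\neg\Pi$ by a circuit of XOR and AND gates. Its inputs are the real questions and payloads, together with $\kappa(R)$ and the constant 1, both owned by player 0. The circuit performs equality tests, selections by index, division of $t$ by $2m+1$, and $O(h)$ field operations. It is uniform and has size

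$$Z=O\big(r(m+b)s+hs^2\big).$$

Besides its payload, each answer contains auxiliary bits, described next. A player's question and answer determine its *share* $\sigma_i(\omega)$ of every wire $\omega$.

- On an input wire, the owner's share is the value of the wire, and all other shares are zero.
- At an XOR gate, each player XORs its two shares.
- At an AND gate $\omega=\omega_1\omega_2$, for each ordered pair $i\ne i'$, player $i$ reports a bit $a_{ii'}$ and player $i'$ reports a bit $a'_{ii'}$. The pair is tested for
$$a_{ii'}\oplus a'_{ii'}=\sigma_i(\omega_1)\,\sigma_{i'}(\omega_2).$$
The new share is $\sigma_i(\omega)=\sigma_i(\omega_1)\sigma_i(\omega_2)\oplus\bigoplus_{i'\ne i}(a_{ii'}\oplus a'_{i'i})$.
- Finally, player $i$ reports a key bit $d_{ii'}$ for each $i'\ne i$. Each pair is tested for $d_{ii'}=d_{i'i}$. Each pair containing $i$ is also tested for $\bigoplus_{i'}d_{ii'}=\sigma_i(\text{output})$.

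A pair *passes* if all its tests hold, which depends only on its own questions and answers. If every pair passes, then by induction the shares of each wire XOR to its value. The keys cancel in pairs, so the output is zero. Hence **if every pair passes, then $\Pi$ holds**.

Let $\theta_c$ be the fraction of pairs that pass, divided by $|\mathcal C|$. Then $\langle\theta,\mu\rangle$ is the probability that a random pair passes on independent uniform questions. Questions and answers have $O(kZ)$ bits, so $\log N=O(k^2Z)$.

**Lemma B.1.** *If the circuit has value 1, then $f^*=1$.*

*Proof.* Generate the answers in stages. First, each three-player block receives a uniformly random sharing of its honest virtual answer. Next, for the AND gates in topological order, draw each pair $(a_{ii'},a'_{ii'})$ uniformly subject to its test. Since $\Pi$ holds, the output shares now XOR to zero. The key equations are therefore solvable, and we draw the keys uniformly from their solutions. Every pair passes.

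It remains to show that this strategy is no-signaling. Fix a proper subset $J$ of the players. We check that at each stage, given everything generated so far, the law of the new bits in $J$ depends only on the questions and earlier bits of $J$.

For payloads, a block contained in $J$ determines its own virtual question, and any proper part of a block sees uniform bits. For AND gates, a pair contained in $J$ determines its own test, and a single member of a pair sees a uniform bit.

For keys, take any symmetric assignment to the edges meeting $J$ that satisfies the equations of $J$. The remaining equations prescribe degree parities, with even sum, on the complete graph outside $J$. That graph is connected, so the number of completions is positive and does not depend on the assignment. Thus $J$ sees a uniform solution of its own equations.

By induction over the stages, the law of the answers in $J$ depends only on the questions in $J$. ∎

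**Lemma B.2.** *If the circuit has value 0, then $f^*\le1-1/k^2$.*

*Proof.* Fix a no-signaling strategy $\mu(y\mid x)$. The following adaptive tester is used only in the analysis. It gives player 0 a uniform $R$ and sets $t_1=0$. For $i=1,\dots,r$, it gives block $i$ a uniform sharing of $(R,t_i)$ and reads the virtual answer. It lets $\ell_i$ be the least $\ell$ for which claim $\ell$ is wrong and claim $\ell+1$ is right, compared with the true claims. If there is no such $\ell$, it takes $\ell_i=0$. It then sets $t_{i+1}=t_i+\ell_ib^{r-i}$. Finally, with $t=t_{r+1}$, it gives the last block a uniform sharing of $(R^{-t},t)$.

Let $\pi_i$ be the conditional probability of the questions of block $i$, given the questions and answers of the earlier blocks. Define

$$\mathbb P(x,y)=\mu(y\mid x)\prod_{i=0}^{r+1}\pi_i .$$

*Pairs cannot detect the search.* Let $J$ contain at most two players. We sum $\mathbb P$ over all other players, one block at a time, from last to first. In block $i$, first sum over the answers outside $J$. The remaining factors $\pi_0,\dots,\pi_i$ do not involve these answers. By no-signaling, the resulting marginal of $\mu$ does not involve the corresponding questions. Now sum $\pi_i$ over those questions. This leaves the uniform probability of the questions that $J$ has in the block, because any two of three shares are uniform, and so is $R$. This probability is a constant, so the procedure can continue.

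The result is $\mathrm{Unif}(x_J)\,\mu(y_J\mid x_J)$. Taking $J=\emptyset$ shows that $\mathbb P$ is a probability distribution. Taking $|J|=2$ and applying a union bound gives

$$\mathbb P(\neg\Pi)\le\tbinom k2\big(1-\langle\theta,\mu\rangle\big).\tag{8}$$

*The search succeeds.* Suppose that $\Pi$ holds. The first claim of block 1 is wrong, since $v_0=(0,0)$, and its last claim is right. By induction the same holds in every block up to $r$. The last block therefore reports a message with $\Gamma_t(\psi)\ne v_t$ and $\psi(R_{j(t)})=v_{t+1}$. By Eq. (7),

$$\psi\ne\psi_t\qquad\text{and}\qquad\psi(R_{j(t)})=\psi_t(R_{j(t)}).\tag{9}$$

Fix $t$. Let $\pi^t$ be the non-adaptive law that draws $R$ uniformly and shares the well-formed questions for $(R,t)$ uniformly. On outcomes where the tester ends at $t$, we have $\mathbb P(x,y)=\pi^t(x)\mu(y\mid x)$.

Under the law $\pi^t\mu$, the questions of the last block are independent of $R_{j(t)}$, and they determine $\psi_t$. By no-signaling, the pair $(\psi,\psi_t)$ is then independent of $R_{j(t)}$. So Eq. (9) has probability at most $2h/2^s$ under this law.

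Summing over $t$ gives $\mathbb P(\Pi)\le2hT/2^s\le1/2$. The lemma now follows from Eq. (8). ∎

### B.4 Choosing the Parameters

An instance of an $\mathrm{NC}^j$ language gives, in logarithmic space, a circuit with at most $2^n$ gates and depth $D=O(n^j)$, where $n$ is logarithmic in the input length. Take

$$|H|=h+1=\Theta(\sqrt n),\qquad m=O(n/\log n),\qquad b=\Theta(n/\log n),\qquad r=j+2,$$

and obtain $G$ by Lagrange interpolation on $H^{3m}$. For large $n$ we have $b^r\ge D(2m+1)$. Since $j$ is fixed, $s=O(\log n)$ and $Z=O(n)$, so $N=2^{O(n)}$.

A value of $G$ is a sum over gates, and can be computed in space $O(n)$. The shares, and hence each entry of $\theta$, can also be computed in space $O(n)$. This is a logspace reduction with $k=3r+4=3j+10$. Lemmas B.1 and B.2 complete the proof. ∎

## C Proof of Theorem 5.1

Assume $\nu\ne0$, since otherwise any labeling will do. For faces $S\subseteq S'$ and a function $F$ on assignments, write $F_{S'}(y_S)=\sum_{y_{S'\setminus S}}F(y_{S'})$. Adding one variable at a time gives

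$$\underline\nu(y_S)\le\underline\nu_{S'}(y_S)\le\overline\nu_{S'}(y_S)\le\overline\nu(y_S).$$

Let $D=\overline\nu-\underline\nu$. Both $D_{S'}(y_S)$ and $\overline\nu(y_S)-\overline\nu_{S'}(y_S)$ then lie in $[0,D(y_S)]$. Put $K_n=2^nn!$ and

$$W(y_S)=\overline\nu(y_S)+K_{k-|S|}D(y_S).$$

Add a label $\bot$ to every variable. In cluster $c$, give the assignment that equals $y_S$ on $S$ and $\bot$ elsewhere the mass

$$\sum_{S\subseteq S'\subseteq c}(-1)^{|S'\setminus S|}\,W_{S'}(y_S).$$

For $S=c$ this mass is $\nu(y_c)$. For $n=k-|S|\ge1$ the signs sum to zero, so the mass is at least

$$D(y_S)\Big[K_n-\sum_{i\text{ odd}}\tbinom niK_{n-i}-(2^{n-1}-1)\Big]\ \ge\ D(y_S)K_n\Big[1-\sinh\tfrac12-\tfrac14\Big]\ \ge\ 0 .$$

By Möbius inversion, the event that the variables in $S$ take the original labels $y_S$ has total mass $W(y_S)$, in every cluster containing $S$. These masses, for $S\subseteq c\cap c'$, determine the marginal on $c\cap c'$ by inclusion-exclusion. The clusters therefore agree. Each has total mass

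$$W(\emptyset)=U+K(U-L)\le1+K(1-L).$$

Normalize, and replace $\bot$ by a fixed label of each variable. This gives the required $\mu$.

Every cluster of $\nu$ has mass at most $U\le1$, so $\langle\theta,\nu\rangle\le1$. The second inequality follows from $1/(1+a)\ge1-a$. ∎

## D Proof of Theorem 5.2

Write $\zeta=(q,u)$ and $d_t=(z_t,-g_t)$.

### D.1 The Regularizer

**Lemma D.1.** *At positive plans $(q,u)$, the second derivative of $\Omega$ in a feasible direction $(\delta q,\delta u)$ is at least*

$$\Big(\sum_\ell u(\ell)|\delta q(\ell)|\Big)^2+\Big(\sum_\ell q(\ell)|\delta u(\ell)|\Big)^2 .$$

*Proof.* Follow a random play of $q$ against $u$. At the current node, let $a=\delta q/q$ and $a'=\delta u/u$. Both are martingales starting at zero, and at each move only the mover's process changes. Let $\xi_j$ be the change at move $j$, and let $V_j=\mathbb E\xi_j^2$. After $j$ moves, $\mathbb E[a^2+a'^2]=V_1+\dots+V_j$.

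Suppose that move $j$ belongs to the tester, the other case being symmetric. A node $v$ with children $v'$ contributes $u(v)\sum_{v'}q(v')\log\sigma(v')$ to $-H_j$, where $\sigma(v')=q(v')/q(v)$. The second derivative of this term is

$$q(v)u(v)\Big(\mathbb E[\xi_j^2\mid v]+2a'(v)\,\mathbb E\big[(a(v)+\xi_j)\log\sigma\mid v\big]\Big).$$

The node has at most $\bar N$ children, so $\Pr[\log(1/\sigma)>\log\bar N+x\mid v]\le e^{-x}$. It follows that $\mathbb E[\log^2\sigma\mid v]\le\Lambda^2$. By Cauchy-Schwarz, the expression in parentheses is at least

$$\tfrac12\mathbb E[\xi_j^2\mid v]-3\Lambda^2\big(a(v)^2+a'(v)^2\big).$$

Summing over nodes gives $-H_j''\ge\frac12V_j-3\Lambda^2\sum_{i<j}V_i$. In the resulting bound on $\Omega''$, the coefficient of $V_j$ is

$$\frac{\alpha_j}2-3\Lambda^2\sum_{i>j}\alpha_i\ \ge\ \alpha_j\Big(\frac12-\frac15\Big)\ \ge\ 1 .$$

Hence $\Omega''\ge\mathbb E[a^2+a'^2]\ge(\mathbb E|a|)^2+(\mathbb E|a'|)^2$, where $a$ and $a'$ are evaluated at the leaf. ∎

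In particular, $\Omega$ is convex on the product of the two polytopes, by continuity. We use the lemma to bound the regret of Algorithm 1.

Fix $\zeta$ and let $x=\langle d_t,\zeta-\zeta_t\rangle$. At the point $\zeta_t+s(\zeta-\zeta_t)$, both plans are at least $1-s$ times those of $\zeta_t$. Since $z_t\le u_t$ and $g_t\le q_t$, the second derivative of $F_t$ along this segment is at least $(1-s)^2x^2/2$. Integrating against $\min\{s,1-s\}$ gives

$$F_t(\zeta)+F_t(\zeta_t)-2F_t\Big(\frac{\zeta+\zeta_t}2\Big)\ge\frac{x^2}{32}.$$

As $\zeta_t$ is $\beta^2$-optimal, $F_t(\zeta)\ge\min F_t-\beta^2+x^2/32$. Adding $\beta\langle d_t,\zeta\rangle$ and using $\beta x+x^2/32\ge-8\beta^2$, we obtain

$$\min F_{t+1}\ge\min F_t+\beta\langle d_t,\zeta_t\rangle-9\beta^2 .\tag{10}$$

Sum over $t$ and use $-A\le\Omega\le0$. For every $\zeta$,

$$\sum_{t=1}^T\langle d_t,\zeta_t-\zeta\rangle\le\frac A\beta+9\beta T\le\eta T .\tag{11}$$

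### D.2 Alternating Minimization

For fixed positive $u$, the function $F_t$ is linear in $q$ except for an entropy term at each tester node. One backward pass of softmax operations minimizes it and returns a positive plan. The same holds with the players exchanged. We stop when neither step improves $F_t$ by more than $\delta=\beta^6/(576A^2)$.

**Lemma D.2.** *The plans at which this procedure stops are $\beta^2$-optimal.*

*Proof.* Mixing one player's plan with another plan, with weight $s$, mixes the law of the play with the same weight. The conditional entropy of a mixture is at least the mixture of the conditional entropies. It exceeds that mixture by at most the binary entropy of $s$, which is at most $2\sqrt s$. Such mixing therefore changes each $H_j$ by at most $3\Lambda\sqrt s$.

Let $(q_s,u_s)$ be the point a fraction $s$ of the way from the current plans to a minimizer. Each $H_j$ is affine in the plan of the player who does not make move $j$. Hence

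$$\big|F_t(q_s,u_s)-F_t(q_s,u)-F_t(q,u_s)+F_t(q,u)\big|\le6As^{3/2}.$$

The stopping rule now gives $F_t(q_s,u_s)\ge F_t(q,u)-2\delta-6As^{3/2}$. By convexity, the suboptimality of $(q,u)$ is at most $2\delta/s+6A\sqrt s$. This equals $\beta^2$ for $s=(\beta^2/(12A))^2$. ∎

The initial suboptimality is at most $A$. By Eq. (10), each later warm start has suboptimality at most $10\beta^2$. Over the whole run, alternating minimization therefore takes $O(T+(A+\beta^2T)/\delta)=O(A^3/\eta^6)$ passes.

### D.3 The Packing Routine

Let $P(v)$ be a function of at most $\bar N$ nonnegative arguments, and let it depend on each of them. Suppose that it is computed from positive multiples of its arguments by at most $d$ layers of sum and max gates, of fan-in at most $\bar N$. For $0<\gamma\le1/20$, let $\tilde P$ replace each maximum by an $\ell_p$ norm, with $p=d\log\bar N/\gamma$. Then $\tilde P$ is convex, monotone and positively homogeneous, and $P\le\tilde P\le e^\gamma P$. In particular, $\langle\nabla\tilde P(v),v'\rangle\le\tilde P(v')$ for all $v'\ge0$.

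**Lemma D.3.** *Let $a>0$ be a vector. Using $O(d^2\log^2\bar N/\gamma^4)$ evaluations of $\nabla\tilde P$, one can find a vector $v$ with $P(v)\le1$, a number $\omega$, and an average $\bar p$ of gradients of $\tilde P$, such that*

$$a\le\omega\bar p,\qquad\omega e^\gamma\le(1+6\gamma)\langle a,v\rangle .$$

*Proof.* Let $\kappa=\gamma/(pd)$. Suppose that $v\le v'\le(1+\kappa)v$. The partial derivatives of an $\ell_p$ gate have the form $(\text{input}/\text{output})^{p-1}$, so each grows by a factor of at most $e^{p\kappa}$ from $v$ to $v'$. By the chain rule, $\nabla\tilde P(v')\le e^\gamma\nabla\tilde P(v)$.

Start from $v^0_i=1/P(\mathbf 1_i)$, where $\mathbf 1_i$ is a unit vector. Then $P(v^0)\le\bar N$, and every $v$ with $P(v)\le1$ satisfies $v\le v^0$. The ratio $\varrho=\langle a,v\rangle/\tilde P(v)$ can therefore grow by a factor of at most $e^\gamma\bar N\le\bar N^2$.

In each step, multiply by $1+\kappa$ every coordinate for which $a_i\ge e^{3\gamma}\varrho\,\nabla_i\tilde P(v)$. Say that step $t$ multiplies $\langle a,v\rangle$ by $1+b_t$. By the gradient bound, it multiplies $\tilde P$ by at most $1+e^{-2\gamma}b_t$. So $\log\varrho$ increases by at least $\gamma b_t/2$, and consequently $\sum_tb_t\le4\log\bar N/\gamma$.

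It follows that $v_i/v_i^0\le\tilde P(v)\le\bar N^{6/\gamma}$ throughout. Each coordinate is thus updated at most $12\log\bar N/(\gamma\kappa)$ times. Run $\lceil12\log\bar N/(\gamma^2\kappa)\rceil$ steps. Every coordinate then fails the update test in at least a $1-\gamma$ fraction of the steps. Since $\varrho$ never decreases, $a\le\omega\bar p$ holds with $\omega=e^{3\gamma}\varrho_{\rm final}/(1-\gamma)$. Return $v/\tilde P(v)$, whose value is $\varrho_{\rm final}$, and note that $e^{4\gamma}/(1-\gamma)\le1+6\gamma$. ∎

To obtain Eqs. (5) and (6), let $v=(\nu',z)$. Here $\nu'$ has one coordinate for each entry with $\theta(e)>0$, and $z$ has one for each leaf. Let $\nu(e)$ be the maximum of $\nu'(e)$, if present, and all $z(\ell)$ with $e(\ell)=e$. Apply the lemma with

$$P=\max\{P_1,P_2\},\qquad P_1=U(\nu),\qquad P_2=\max_\ell\frac{z(\ell)}{u(\ell)},\qquad a=(\theta/K,\,q),$$

and with $d=2k+2$ and $\gamma=\eta/20$.

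Split $\bar p=\bar p^1+\bar p^2$ according to the two inputs of the top gate, and set $g=\min\{q,\omega\bar p^2\}$. Then Eq. (5) holds, and $(\theta/K,\,q-g)\le\omega\bar p^1$.

For $\mu\in\mathcal M$, the vector $v^\mu=(\mu,u^\mu)$ has $P_1(v^\mu)=1$. Also $P_2(u)=1$. Hölder's inequality at the top gate gives

$$\langle\bar p^1,v^\mu\rangle+\langle\bar p^2,u\rangle\le\big\|\big(\tilde P_1(v^\mu),\tilde P_2(u)\big)\big\|_p\le e^\gamma .$$

Multiplying by $\omega$, we get

$$\frac{\langle\theta,\mu\rangle}K+\langle q-g,u^\mu\rangle+\langle g,u\rangle\le(1+6\gamma)\Big(\frac{\langle\theta,\nu\rangle}K+\langle z,q\rangle\Big).$$

The last bracket is at most 2, and $\langle q,u^\mu\rangle=1$. This proves Eq. (6).

### D.4 Accuracy and Cost

Let $\mu^*$ be optimal for Eq. (1), and let $\hat\nu$ and $\hat z$ be the averages of $\nu_t$ and $z_t$. Average Eq. (6) over $t$, and apply Eq. (11) with $\zeta=(q,u^{\mu^*})$. For every tester plan $q$,

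$$\frac{f^*}K+1\le\frac{\langle\theta,\hat\nu\rangle}K+\langle\hat z,q\rangle+2\eta .$$

By Eqs. (4) and (5), $\min_q\langle\hat z,q\rangle\le L(\hat\nu)$. By convexity, $U(\hat\nu)\le1$. Theorem 5.1 therefore returns a point of $\mathcal M$ with score at least $f^*-2K\eta=f^*-\epsilon$. The number of passes is

$$O\big(A^3/\eta^6+Tk^2\Lambda^2/\eta^4\big)=(k\log N)^{O(k)}\epsilon^{-6}.$$

*Finite precision.* Start with a constant fraction of the target accuracy, and round $\theta$ down to multiples of $\epsilon/N$.

After each alternating step, mix the new plan with the plan that moves uniformly, with weight $\tau$. By the continuity bound in Lemma D.2 and $|\langle d_t,\zeta\rangle|\le1$, this changes $F_t$ by at most $3A\sqrt\tau+2\beta T\tau$. That is below $\delta/10$ for some $\tau=1/\mathrm{poly}(A/\eta)$. All plan entries, and hence all softmax temperatures, are now at least $\tau\bar N^{-k}$. It suffices to compute each step to within $\delta/4$, with rational move probabilities that sum to one, and to accept it when it gains at least $\delta/2$.

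In Lemma D.3 the state is a vector of integer update counts, so rounding errors do not accumulate. All nonzero quantities lie between $2^{-B}$ and $2^B$ for some $B=\mathrm{poly}(A/\eta)$. A relative error of $\gamma/10$ in the update test changes only the constants. We round $v$ and $g$ downward, so that Eq. (5) holds exactly, and we perform the final repair in exact rational arithmetic.

Words of $\mathrm{poly}(B)$ bits therefore suffice. Arithmetic, logarithms and exponentials on such words have uniform circuits of polynomial size and polylogarithmic depth. This gives the stated circuit bounds. ∎

## E Proofs for Section 6

**Proof of Corollary 6.1.** Under the assumptions, the optimal $w$ lies in a ball of constant radius. On that ball, subgradients and score ranges are bounded by constants. A feasible, nearly optimal $\mu$ gives an affine lower bound on the corresponding term of Eq. (2), and this bound is nearly tight at the current $w$. The projected subgradient method then needs a constant number of steps. Each step applies Theorem 5.2 to all examples in parallel.

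For hardness, take an instance from Theorem 4.2 and use $\phi_c=\theta_c$ as a scalar feature, with zero loss. Declare an arbitrary labeling to be correct, and let $\sigma\in[0,1]$ be its score. Add a binary variable in a cluster of its own. Its correct label has feature 0, and its wrong label has feature $\sigma-2$ and loss 5. For $0\le w\le5/2$, Eq. (2) equals

$$\tfrac12w^2-(2-f^*)w+5 .$$

By convexity, the minimizer is $2-f^*$. By strong convexity, an $\epsilon$-optimal weight lies within $\sqrt{2\epsilon}<1/(2k^2)$ of it. This distinguishes the two cases of Theorem 4.2. ∎

**Proof of Theorem 6.2(a).** A verifier defines a game with $\log N=\mathrm{poly}(n)$. Its scores can be computed in polynomial depth by enumerating the verifier's coins. Apply Theorem 5.2 with $\epsilon=(c-s)/3$. This gives uniform circuits of size $2^{\mathrm{poly}(n)}$ and depth $n^{O(k)}$. An alternating machine evaluates such a circuit by descending from the output while storing one gate name (cf. Ruzzo, 1981). It uses polynomial space and time $n^{O(k)}$.

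Conversely, take an alternating machine with polynomial space and time $n^{O(k)}$. On input lengths with $k(n)\le6$ the language is in PSPACE, and we use the two-prover protocol of Ito et al. (2009).

On the other lengths, apply Appendix B to the configuration graph. Gates are configurations, written as $m=\mathrm{poly}(n)$ bits. The predecessors of a gate are its two successor configurations, and halting or invalid configurations are constants. The wiring and the gate types are described by Boolean formulas of polynomial size. Arithmetizing these formulas gives a polynomial $G$ with $H=\{0,1\}$ and $h=\mathrm{poly}(n)$ that can be evaluated in polynomial time.

Let $r=\lfloor(k-4)/3\rfloor$, which is at least $k/9$. Some $b=\mathrm{poly}(n)$ then satisfies $b^r\ge D(2m+1)$. Field elements have $O(k\log n)$ bits, and $Z=\mathrm{poly}(n)$. The verifier sends uniform questions to $3r+4\le k$ provers and tests a random pair. By Lemmas B.1 and B.2, the value is 1 on inputs in the language and at most $1-1/k^2$ on other inputs. ∎

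**Proof of Theorem 6.2(b).** The case $\theta=0$ is trivial. Otherwise, apply Lemma D.3 with $P=U$, $a=\theta$ and $\gamma=1/20$, after deleting the entries with zero score. It returns $\nu$ with $U(\nu)\le1$ and

$$f^*\le\omega\langle\bar p,\mu^*\rangle\le\omega e^\gamma\le2\langle\theta,\nu\rangle .$$

Theorem 5.1 gives $\langle\theta,\nu\rangle\le(K+1)f^*$. So $\langle\theta,\nu\rangle\ge c/2$ on inputs in the language, and $\langle\theta,\nu\rangle\le c/4$ on other inputs. The computation takes $\mathrm{poly}(n)$ passes on words of $\mathrm{poly}(n)$ bits. It therefore has uniform circuits of polynomial depth, which places the language in PSPACE. ∎
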